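# Explicit Optimal Power Consumption and the Cost of Synchronization for Thermostatically Controlled Loads

Claude

*Autonomous unpublished manuscript*

## Summary

We study least-cost energy procurement for $N$ heterogeneous thermostatically controlled loads under comfort constraints and a total energy budget. Assuming that every load can hold either of its comfort boundaries, we solve the convexified problem explicitly for any integrable price and time-varying ambient temperature. The optimal temperatures are given by max–min formulas in forward and backward Skorokhod reflections of threshold controls, coupled through one scalar.

The optimal controls need not be synchronized, and we determine the worst-case cost of synchronizing them. Suppose that the loads start at their setpoints, that the budget equals the setpoint consumption, and that the setpoint duty cycles are bounded away from $0$ and $1$. Then $k$ common modulation signals secure a fraction of order $\min\{1,k/\log(N+1)\}$ of the optimal saving, and this order is sharp.

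## 1. Introduction

A load serving entity (LSE) can lower its energy bill by shifting the consumption of thermostatically controlled loads (TCLs), such as air conditioners, within their comfort ranges. We ask two questions about this planning problem. What is the optimal plan for a general price forecast? How much is lost if the loads must act in unison?

### Related Work

Halder, Geng, Fontes, Kumar and Xie [1] formulated the problem. Their Theorem 2 states that all loads switch together at a threshold price, and that each optimal temperature is a Skorokhod reflection of the unconstrained one. It rests on a simplifying convention: a load sliding along its upper boundary counts as OFF, and one sliding along its lower boundary counts as ON. Under the thermal dynamics, sliding generally requires a fractional duty cycle. Once that consumption is charged, the conclusion can fail (Section 7).

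Fontes, Halder, Becerril and Kumar [2] do charge it. They derive necessary conditions for differentiable prices without singular arcs, and an explicit solution for identical loads, constant ambient temperature and monotone price. They treat non-monotone prices by iteratively reallocating the budget.

For a single leaky store, Cruise et al. [3] and Flatley, MacKay and Waterson [4] construct Lagrange multipliers sequentially in time, for more general costs than ours. The continuous-time algorithm in [4] yields a piecewise continuous optimum provided it does not terminate early. Polymatroid methods describe lossless populations exactly in discrete time [5], and TCL populations approximately [6].

Our formula has two precursors in total variation denoising, which is dual to a storage problem. These are message passing along a chain [7] and the pointwise min–max formulas of Ghoshal and Chatterjee [8]. Our second question is related to battery models of TCL populations [9] and their improvement by clustering [10]. We know of no earlier sharp bound on the saving lost.

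### Contributions of This Paper

Theorem 1 gives an explicit optimal plan without the convention of [1]. It also removes the homogeneity, constant ambient temperature and monotone price required for the explicit solution in [2]. Discontinuous prices and singular arcs are allowed.

Theorem 2 replaces the synchronization statement of [1] by worst-case upper and lower bounds of matching order, for any number of signals. It applies to energy-neutral shifting from the setpoints, with duty cycles bounded away from $0$ and $1$.

Sections 2 and 3 set up the problem, and Sections 4 and 5 prove the two theorems. Section 6 recovers ON/OFF controls, Section 7 works out an example, and Section 8 concludes.

### Notation

We write $\mathbf 1_A$ and $|A|$ for the indicator and Lebesgue measure of $A$. Also, $x\wedge y=\min(x,y)$, $x\vee y=\max(x,y)$ and $[x]^+=x\vee0$. Norms and integrals without limits are taken over $[0,T]$. Statements about controls and derivatives hold almost everywhere.

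## 2. Model

### 2.1 Dynamics of an Individual Load

As in [1], the temperature of load $i$ obeys
$$\dot\theta_i=-\alpha_i(\theta_i-\theta_a(t))-\beta_iPu_i,\qquad \alpha_i,\beta_i,P>0,$$
where $\theta_a$ is the ambient temperature forecast. It must stay in the comfort range $[L_i,U_i]=[\bar\theta_i-\Delta_i,\bar\theta_i+\Delta_i]$, with setpoint $\bar\theta_i$ and $\Delta_i>0$. Put
$$z_i=\frac{\bar\theta_i-\theta_i}{\beta_iP},\qquad d_i=\frac{\Delta_i}{\beta_iP},\qquad r_i(t)=\frac{\alpha_i(\theta_a(t)-\bar\theta_i)}{\beta_iP}.$$
Thus $r_i$ is the duty cycle that holds the setpoint. We drop the index when discussing one load. The model becomes
$$\dot z=-\alpha z+u-r,\qquad z(0)=z_0,\qquad |z|\le d. \tag{1}$$

We will use the following identity, which also underlies the battery comparisons in [9]. If $\dot z=-\alpha z+\dot f$ and $z(0)=f(0)=0$, then
$$z(t)=f(t)-\alpha\int_0^te^{-\alpha(t-s)}f(s)\,ds,\qquad\text{so}\qquad \|z\|_\infty\le2\|f\|_\infty. \tag{2}$$

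### 2.2 Assumptions

The following hold throughout.

- **A1.** The price forecast $\pi$ is integrable on $[0,T]$.
- **A2.** Each initial temperature lies in its comfort range.
- **A3.** The function $\theta_a$ is measurable, and $U_i\le\theta_a(t)\le L_i+\beta_iP/\alpha_i$ for every $i$.

Assumption A3 says that the duty cycles $r_i\pm\alpha_id_i$, which hold the two boundaries, lie in $[0,1]$.

### 2.3 Reflection at the Comfort Boundaries

**Definition 1 (Two-sided Skorokhod map).** Let $h>0$ and $X$ be Lipschitz, with $|X(0)|\le h(0)$. Then $\Psi_hX$ is the unique continuous $F$ with $F(0)=X(0)$ and $|F|\le h$ such that $F-X$ is nondecreasing on intervals where $F<h$, and nonincreasing on intervals where $F>-h$.

Existence, uniqueness and the formula
$$\Psi_hX(t)=X(t)-\max\Big\{0\wedge\inf_{[0,t]}(X+h),\ \sup_{s\le t}\Big[(X(s)-h(s))\wedge\inf_{[s,t]}(X+h)\Big]\Big\} \tag{3}$$
are given by Theorem 2.6 of Burdzy, Kang and Ramanan [11], which extends [12] to moving boundaries. We record some standard properties.

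**Lemma 1.** *The functions $F=\Psi_hX$ and $\tilde F=\Psi_h\tilde X$ are Lipschitz, and:*

*(a) $\dot F\le\dot X$ on $\{F>-h\}$, $\dot F\ge\dot X$ on $\{F<h\}$, and $\dot F=\pm\dot h$ on $\{F=\pm h\}$;*

*(b) $[F(t)-\tilde F(t)]^+\le[X(0)-\tilde X(0)]^++\int_0^t[\dot X-\dot{\tilde X}]^+$;*

*(c) $\|F-\tilde F\|_\infty\le2\|X-\tilde X\|_\infty$.*

*Proof.* Lipschitz continuity follows from (3), and then (a) follows from the definition.

Where $F>\tilde F$, we have $F>-h$ and $\tilde F<h$, so $\dot F-\dot{\tilde F}\le\dot X-\dot{\tilde X}$. This gives (b).

For (c), let $D=(X-F)-(\tilde X-\tilde F)$, so $D(0)=0$. Where $D>\|X-\tilde X\|_\infty$, we have $F<\tilde F$, and hence $\dot D\le0$ by (a). Thus $D\le\|X-\tilde X\|_\infty$. The same holds for $-D$, and (c) follows. ∎

## 3. Problem Formulation

### 3.1 The Load Serving Entity's Objective

Let $\tau=\eta E/P$ be the total ON time corresponding to an energy budget $E$ and load efficiency $\eta$. Omitting the factor $P/\eta$ from the cost, the LSE must solve
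$$\text{minimize } J(u)=\sum_{i=1}^N\int\pi u_i\quad\text{subject to (1) for each load},\quad 0\le u_i\le1,\quad \sum_{i=1}^N\int u_i=\tau. \tag{P}$$
Fractional values of $u_i$ represent chattering. We return to binary controls in Section 6.

For one load, set
$$y=e^{\alpha t}z,\qquad h=de^{\alpha t},\qquad m=-e^{\alpha t}r,\qquad M=e^{\alpha t}(1-r).$$
Then $u=r+e^{-\alpha t}\dot y$, and the admissible paths form the convex set
$$\mathcal Y=\{y\text{ Lipschitz}:\ y(0)=z_0,\ |y|\le h,\ m\le\dot y\le M\}.$$
Assumption A3 reads
$$m\le-\dot h\le\dot h\le M. \tag{4}$$
Integrating (1), the ON time of a path is
$$\mathcal E(y)=\int u=e^{-\alpha T}y(T)-z_0+\alpha\int e^{-\alpha t}y(t)\,dt+\int r. \tag{5}$$
This functional is affine, uniformly continuous in the supremum norm, and strictly increasing in $y$.

### 3.2 Feasibility

The *clipped response* to a measurable command $a:[0,T]\to[0,1]$ is
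$$\mathcal R[a]=\Psi_h\Big(z_0+\int_0^{\,\cdot}e^{\alpha s}(a-r)\,ds\Big).$$
By Lemma 1(a) and (4), it belongs to $\mathcal Y$. Its control equals $a$ inside the comfort range and $r\pm\alpha d$ on the boundaries.

Every admissible path is the clipped response to its own control. Hence $\mathcal R[0]\le y\le\mathcal R[1]$ for all $y\in\mathcal Y$, by Lemma 1(b). By (5) and convexity, (P) is feasible exactly when
$$\tau_{\min}:=\sum_i\mathcal E_i(\mathcal R_i[0])\ \le\ \tau\ \le\ \sum_i\mathcal E_i(\mathcal R_i[1])=:\tau_{\max}.$$
At either endpoint there is only one feasible plan.

## 4. Solution of the Optimal Control Problem

### 4.1 The Explicit Solution

In place of the single constant threshold of [1], we use a family of exponential thresholds. For one load and $\lambda,c\in\mathbb R$, define
$$a_{\lambda,c}(t)=\mathbf 1_{\{\pi(t)<\lambda+ce^{\alpha t}\}},\qquad g_{\lambda,c}=e^{\alpha t}(a_{\lambda,c}-r).$$
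We reflect this motion forward from the initial state and, for $c\ne0$, backward from a boundary:
$$F_{\lambda,c}=\mathcal R[a_{\lambda,c}],\qquad B_{\lambda,c}(t)=\Psi_{h(T-\cdot)}\Big(-\operatorname{sgn}(c)\,h(T)-\int_{T-\cdot}^Tg_{\lambda,c}\Big)(T-t). \tag{6}$$
Both are explicit through (3).

Let $C_\lambda$ be the set of $c\neq0$ for which $\{t:\pi(t)=\lambda+ce^{\alpha t}\}$ is null. Its complement is countable. Call $\lambda$ *nonsingular* for the load if this set of times is null for every real $c$. Finally, put
$$Y^-_\lambda(t)=\sup_{c\in C_\lambda}\big(F_{\lambda,c}(t)\wedge B_{\lambda,c}(t)\big),\qquad Y^+_\lambda(t)=\inf_{c\in C_\lambda}\big(F_{\lambda,c}(t)\vee B_{\lambda,c}(t)\big), \tag{7}$$
and let $\tau^\pm(\lambda)=\sum_i\mathcal E_i(Y^\pm_{i,\lambda})$.

The next theorem shows that (7) solves the problem once $\lambda$ is tuned to the budget. Parts (iii) and (iv) extend to our setting properties that have counterparts for regular data in [2, 4].

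**Theorem 1.** *Assume A1–A3 and $\tau_{\min}<\tau<\tau_{\max}$. Let $\pi^*=\inf\{\lambda:\tau^+(\lambda)\ge\tau\}$.*

*(i) The number $\pi^*$ is finite, and some $\kappa\in[0,1]$ satisfies $(1-\kappa)\tau^-(\pi^*)+\kappa\tau^+(\pi^*)=\tau$. An optimal plan for (P) is*
$$y_i^*=(1-\kappa)Y^-_{i,\pi^*}+\kappa Y^+_{i,\pi^*},\qquad \theta_i^*=\bar\theta_i-\beta_iPe^{-\alpha_it}y_i^*,\qquad u_i^*=r_i+e^{-\alpha_it}\dot y_i^*. \tag{8}$$

*(ii) Every optimal plan satisfies $Y^-_{i,\pi^*}\le y_i\le Y^+_{i,\pi^*}$. If $\pi^*$ is nonsingular for load $i$, the two bounds coincide, and that load's optimal control is unique.*

*(iii) Suppose that in an optimal plan $L_i<\theta_i<U_i$ on an open interval. Then for some $c\in[-\infty,\infty]$, on that interval, $u_i=1$ where $\pi<\pi^*+ce^{\alpha_it}$ and $u_i=0$ where $\pi>\pi^*+ce^{\alpha_it}$. If the interval ends at $T$ and $L_i<\theta_i(T)<U_i$, one can take $c=0$.*

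*(iv) On an interval where $e^{-\alpha_it}(\pi-\pi^*)$ is strictly increasing, every optimal control of load $i$ is first ON, then holds $L_i$, then is OFF. Where this function is strictly decreasing, the control is first OFF, then holds $U_i$, then is ON. Any of these arcs may be absent.*

### 4.2 Proof of Theorem 1

We first treat one load, with the budget priced at $\lambda$. Let $w_\lambda=e^{-\alpha t}(\pi-\lambda)$. Up to a constant, $\int(\pi-\lambda)u$ equals
$$I_\lambda(y)=\int w_\lambda\dot y.$$
Note that $g_{\lambda,c}=M$ on $\{w_\lambda<c\}$ and $g_{\lambda,c}=m$ elsewhere.

The set $\mathcal Y$ is compact in the supremum norm, and uniform convergence in $\mathcal Y$ implies weak-star convergence of the derivatives in $L^\infty$. So $I_\lambda(y)$ is jointly continuous in $(\lambda,y)$, and minimizers exist.

The problem has the mirror symmetry
$$(y,u,r,\pi,\lambda,c)\mapsto(-y,1-u,1-r,-\pi,-\lambda,-c).$$
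For $c\in C_\lambda$, it changes the signs of $F_{\lambda,c}$ and $B_{\lambda,c}$.

**Lemma 2.** *Let $y$ minimize $I_\lambda$ over $\mathcal Y$, with $y<h$ on $(t_1,t_2)$. Let $c\in\mathbb R$, and let $A\subset(t_1,t_2)$ be a set of positive measure on which $\dot y<M$ and $w_\lambda<c$.*

*(a) No set $A'\subset(t_1,t_2)$ of positive measure on which $\dot y>m$ and $w_\lambda\ge c$ lies to the right of $A$. If also $y>-h$ on $(t_1,t_2)$, no such set exists in any position.*

*(b) If $t_2=T$ and $y(T)<h(T)$, then $c>0$.*

*Proof.* (a) Suppose $A'$ exists. Shrink $A$ and $A'$ to compact sets of positive measure on which $M-\dot y$ and $\dot y-m$, respectively, are bounded away from zero. Add $\epsilon(\mathbf 1_A/|A|-\mathbf 1_{A'}/|A'|)$ to $\dot y$.

This changes $y$ by at most $\epsilon$, and only on a compact subinterval of $(t_1,t_2)$. The change is nonnegative when $A'$ lies to the right of $A$. In both cases the new path is admissible for small $\epsilon>0$. Its cost is strictly lower, a contradiction.

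(b) If $c\le0$, adding $\epsilon\mathbf 1_A/|A|$ alone gives the same contradiction. ∎

**Lemma 3.** *Every minimizer $y$ of $I_\lambda$ satisfies $Y^-_\lambda\le y\le Y^+_\lambda$.*

*Proof.* By symmetry it suffices to prove the lower bound. Fix $c\in C_\lambda$, drop the subscripts, and suppose $y(t)<F(t)\wedge B(t)$.

Since $y(0)=F(0)$, there is a last time $t_1<t$ at which $y=F$. On $(t_1,t]$ we have $-h\le y<F\le h$, so $\dot F\le g$ by Lemma 1(a). Hence
$$0<F(t)-y(t)\le\int_{t_1}^t(g-\dot y).$$
The set $A=\{s\in(t_1,t):\dot y<g\}$ therefore has positive measure. On it $g=M$, so $\dot y<M$ and $w<c$.

Suppose that $y$ meets $B$ after $t$, for the first time at $t_2\le T$. On $[t,t_2)$ we have $-h\le y<B\le h$. Lemma 1(a), in reversed time, gives $\dot B\ge g$ there. Hence
$$0<B(t)-y(t)\le\int_t^{t_2}(\dot y-g).$$
So $A'=\{s\in(t,t_2):\dot y>g\}$ has positive measure. On it $g=m$, so $\dot y>m$ and $w\ge c$. This contradicts Lemma 2(a).

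Otherwise $y<B$ on $[t,T]$. Then $B(T)>-h(T)$, which forces $c<0$. Since $y<h$ on $(t_1,T]$, this contradicts Lemma 2(b). ∎

**Lemma 4.** *For every $\lambda$, the paths $Y^-_\lambda$ and $Y^+_\lambda$ are the least and greatest minimizers of $I_\lambda$. They coincide if $\lambda$ is nonsingular. Both are nondecreasing in $\lambda$. Moreover, $Y^+_\mu$ converges uniformly to $Y^-_\lambda$ as $\mu\uparrow\lambda$, and to $Y^+_\lambda$ as $\mu\downarrow\lambda$.*

*Proof.* **Step 1: nonsingular $\lambda$.** Fix $t$, and write $F_c,B_c$ for the values at $t$. By Lemma 1(b), $F_c$ is continuous in $c\in\mathbb R$.

By (4), the backward reflection of the velocity $M$ from $-h(T)$ is $-h$, and that of $m$ from $h(T)$ is $h$. Lemma 1(b) therefore gives
$$B_c\to-h(t)\ \ (c\to\infty),\qquad B_c\to h(t)\ \ (c\to-\infty). \tag{9}$$

Suppose $Y^-_\lambda(t)<x<x'<Y^+_\lambda(t)$, so that $-h(t)<x<x'<h(t)$. For each $c\ne0$, one of $F_c,B_c$ is below $x$ and the other is above $x'$. By continuity, $F_c$ lies on the same side of $[x,x']$ for all $c\neq0$. Then $B_c$ always lies on the other side, contradicting (9).

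Thus $Y^+_\lambda\le Y^-_\lambda$. By Lemma 3, both equal the unique minimizer.

**Step 2: nonsingular values are dense.** For distinct pairs $(\lambda,c)$, the sets $\{t:\pi(t)=\lambda+ce^{\alpha t}\}$ share at most one point. So only countably many of them have positive measure.

**Step 3: monotonicity.** Fix $\mu<\lambda$ and $t$, and put $\delta=(\lambda-\mu)e^{-\alpha t}$. Then $w_\mu\ge w_\lambda+\delta$ on $[0,t]$ and $w_\mu\le w_\lambda+\delta$ on $[t,T]$. Consequently,
$$g_{\mu,c+\delta}\le g_{\lambda,c}\ \text{ on }[0,t],\qquad g_{\mu,c+\delta}\ge g_{\lambda,c}\ \text{ on }[t,T].$$
The terminal value in (6) is nonincreasing in $c$. For $c\notin\{0,-\delta\}$, Lemma 1(b) now yields
$$F_{\mu,c+\delta}(t)\le F_{\lambda,c}(t),\qquad B_{\mu,c+\delta}(t)\le B_{\lambda,c}(t).$$

Again by Lemma 1(b), both reflections are continuous in $c$ at each level used in (7). Deleting countably many levels therefore does not change (7). Restricting to $c\in C_\lambda$ with $c+\delta\in C_\mu$, we obtain $Y^\pm_\mu(t)\le Y^\pm_\lambda(t)$.

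**Step 4: arbitrary $\lambda$.** Choose nonsingular $\mu_n\uparrow\lambda$. The minimizers $Y^-_{\mu_n}=Y^+_{\mu_n}$ increase, and by compactness they converge uniformly to a minimizer $y$ of $I_\lambda$. Step 3 gives $y\le Y^-_\lambda$, and Lemma 3 gives equality.

Nonsingular $\mu_n\downarrow\lambda$ produce $Y^+_\lambda$ in the same way. Monotonicity extends both limits to all $\mu$. Lemma 3 shows that these two minimizers are the least and the greatest. ∎

*Proof of Theorem 1.* (i) Compare the paths $Y^+_{i,\lambda}$ with $\mathcal R_i[1]$ and with $\mathcal R_i[0]$. The costs $J$ of any two plans differ by at most $N\|\pi\|_1$, so minimality gives
$$\lambda\big(\tau_{\max}-\tau^+(\lambda)\big)\le N\|\pi\|_1,\qquad -\lambda\big(\tau^+(\lambda)-\tau_{\min}\big)\le N\|\pi\|_1.$$
Thus the nondecreasing function $\tau^+$ tends to $\tau_{\min}$ at $-\infty$ and to $\tau_{\max}$ at $+\infty$. Hence $\pi^*$ is finite.

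The limits in Lemma 4 give $\tau^-(\pi^*)\le\tau\le\tau^+(\pi^*)$, so $\kappa$ exists. The plan (8) is feasible, and each $y_i^*$ minimizes $I_{i,\pi^*}$. On feasible plans, $J$ and $\sum_iI_{i,\pi^*}$ differ by a constant. So (8) is optimal.

(ii) The same observation shows that every component of every optimal plan minimizes $I_{i,\pi^*}$. Apply Lemma 4.

(iii) Write $w=w_{\pi^*}$. Within the interval, let $c_0$ be the essential supremum of $w$ on $\{u>0\}$, and $c_1$ its essential infimum on $\{u<1\}$. Lemma 2(a) gives $c_0\le c_1$, and any $c\in[c_0,c_1]$ works. In the terminal case, Lemma 2(b) and its mirror image give $c_0\le0\le c_1$.

(iv) Let $w$ be strictly increasing on an open interval, and let $(t_1,t_2)$ be a component of $\{y<h\}$ in it. For $s\in(t_1,t_2)$, Lemma 2(a) with $c=w(s)$ shows that $u=1$ on $(t_1,s)$ or $u=0$ on $(s,t_2)$. So the component consists of an ON arc followed by an OFF arc.

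By (4), $h-y$ is nonincreasing on ON arcs and nondecreasing on OFF arcs. A component starting on $h$ thus has no ON arc, and one ending on $h$ has no OFF arc. In particular, no component does both. Since $y=h$ means $\theta=L$, this is the stated pattern. The decreasing case is the mirror image. ∎

**Remark 1 (Inactive comfort constraints).** If no load touches a boundary, part (iii) with $c=0$ recovers the common threshold of [1, Theorem 1]. Otherwise a load's threshold can depend on its own parameters and change at each boundary contact.

**Remark 2 (Hourly prices).** Suppose the price is constant on each of $n$ slots, and $\pi^*$ differs from all the slot prices. Then the optimum is unique by (ii), and has at most $3n$ arcs per load by (iv).

## 5. The Cost of Synchronization

In this section the loads start at their setpoints, and the LSE shifts energy without changing its total:
$$z_i(0)=0\ \text{ for all }i,\qquad \tau=\sum_i\int r_i. \tag{10}$$
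The *saving* of a feasible plan is $J(r)-J(u)$. Let $S^*$ be the optimal saving.

**Definition 2 ($k$-signal plan).** A feasible plan is a *$k$-signal plan* if there are measurable signals $\gamma_1,\dots,\gamma_k$ such that each load either holds its setpoint, or follows its clipped response to a command $r_i+\gamma_j\in[0,1]$ for one fixed $j=j(i)$. Let $S_k$ be the supremum of the savings of these plans.

When the $r_i$ coincide, any common ON/OFF command whose clipped responses meet the budget gives a $1$-signal plan. This is the form of policy proposed in [1].

The next theorem shows that order $\log N$ signals are sufficient, and in the worst case necessary, to retain a fixed fraction of the saving. The guarantee does not depend on the horizon or on the spread of the parameters $\alpha_i,\beta_i,\Delta_i$.

**Theorem 2.** *Assume A1–A3 and (10), and let $N,k\ge1$.*

*(i) If $\varepsilon\le r_i(t)\le1-\varepsilon$ for all $i,t$ and some $\varepsilon\in(0,\frac12]$, then*
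$$S_k\ \ge\ \frac{\varepsilon}{6}\,\min\Big\{1,\frac{k}{\lceil\log_2(N+1)\rceil}\Big\}\,S^*.$$

*(ii) For every $N$ there are a continuous positive price and $N$ loads, with $r_i\equiv\frac12$ and differing only in their tolerances $\Delta_i$, such that $S^*>0$ and, for all $k$,*
$$S_k\ \le\ \frac{8k}{\lfloor\log_2(N+1)\rfloor}\,S^*.$$

*Proof of (i).* We split the saving into a storage part and a leakage part. Each part orders the loads by a single parameter.

**Step 1: splitting the saving.** Let $p=\pi-\frac1T\int\pi$ and $\rho_i=\alpha_id_i$. Define
$$G(d)=\max\Big\{-\int p\dot\zeta:\ \zeta(0)=\zeta(T)=0,\ |\zeta|\le d,\ |\dot\zeta|\le1\Big\},$$
and let $\zeta_d$ be a maximizer. The function $G$ is nonnegative and nondecreasing.

By (10), the saving of a feasible plan is $-\sum_i\int p(\dot z_i+\alpha_iz_i)$. Both $u_i$ and $r_i+\alpha_iz_i$ lie in $[0,1]$, so $|\dot z_i|\le1$. Hence $\frac12\big(z_i(t)-tz_i(T)/T\big)$ is a competitor for $G(d_i)$. Since $\int p=0$, it follows that
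$$S^*\le2\sum_iG(d_i)+\|p\|_1\sum_i\rho_i. \tag{11}$$

**Step 2: two families of signals.** Any load with $d_i\ge d_j$ can follow the signal $\varepsilon\dot\zeta_{d_j}$ without clipping. Indeed, the command lies in $[0,1]$, and (2) gives $|z_i|\le2\varepsilon d_j\le d_i$. The load's total consumption is unchanged, and it saves
$$q_j:=\varepsilon G(d_j).$$

Next let $f=\frac12\big(\frac1T\int\operatorname{sgn}p-\operatorname{sgn}p\big)$, so that $|f|\le1$ and $\int f=0$. Any load with $\rho_i\ge\rho_j$ can follow $\rho_jf$ without clipping. The command lies in $[0,1]$ by A3, and $|z_i|\le\rho_j/\alpha_i\le d_i$. Again the total consumption is unchanged, and the load saves
$$q_j':=\tfrac12\rho_j\|p\|_1.$$

By (11) and $\varepsilon\le\frac12$, one of $\sum_jq_j$ and $\sum_jq_j'$ is at least $\varepsilon S^*/3$. The two cases are treated identically, so suppose it is the first.

**Step 3: grouping.** We use the dyadic grouping familiar from fixed-price revenue bounds [13]. Order the loads by decreasing $d_i$ (by decreasing $\rho_i$ in the other case). Then $q_1\ge\dots\ge q_N$, and loads $1,\dots,j$ can all follow the signal of load $j$.

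Let $n=\lceil\log_2(N+1)\rceil$. For $l=0,\dots,n-1$, give the signal of load $2^l$ to the loads with $2^{l-1}<i\le2^l$. This group saves at least
$$2^{l-1}q_{2^l}\ \ge\ \frac12\sum_{2^l\le i<2^{l+1},\ i\le N}q_i.$$
The $n$ groups are disjoint and together save at least $\varepsilon S^*/6$. Keep the best $k\wedge n$ groups, and let the other loads hold their setpoints. The budget is met exactly, and (i) follows. ∎

*Proof of (ii).* The price will oscillate on $K$ separated time scales, with one type of load suited to each. A signal has bounded total variation, which it must divide among the scales.

**Step 1: the population.** Take $T=1$, $K=\lfloor\log_2(N+1)\rfloor$, $Q=20K$ and $\delta_l=Q^{-l}$. Since $Q$ is even, the square waves $\varphi_l(t)=(-1)^{\lfloor t/\delta_l\rfloor}$, $1\le l\le K$, are orthonormal and have mean zero. Set
$$\psi=\sum_{l=1}^K2^{1-l}\varphi_l,\qquad \pi=2-\psi>0.$$
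We smooth this price in Step 4. Summing over the intervals on which $\varphi_l$ is constant gives, for Lipschitz $f$,
$$\Big|\int\varphi_l\dot f\Big|\le\frac{2\|f\|_\infty}{\delta_l},\qquad \Big|\int\psi\dot f\Big|\le\frac{4\|f\|_\infty}{\delta_K}. \tag{12}$$

All loads have $\alpha=\delta_K/(40N)$, a common $\beta$ and a common setpoint. Choose the constant ambient temperature so that $r=\frac12$. For $j=1,\dots,K$, take $2^{j-1}$ loads of *type $j$*, with $d=\delta_j/2$. The remaining $N-2^K+1$ loads have $d=\alpha$. Assumption A3 holds because $\alpha d\le\frac12$.

With $v_i=u_i-\frac12$, a feasible plan saves $\sum_i\int\psi v_i$. Let each load of type $j$ use $v=\varphi_j/2$, and let the remaining loads use $v=0$. The primitive of $\varphi_j/2$ lies in $[0,\delta_j/2]$, so the identity in (2) gives $|z|\le\delta_j/2$. This plan is feasible, and each type saves $\frac12$ in total. Therefore
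$$S^*\ge K/2. \tag{13}$$

**Step 2: one signal, without leakage.** Let $|\gamma|\le\frac12$, $X(t)=\int_0^t\gamma$, and $Z_j=\Psi_{\delta_j/2}X$. Let $V_l$ be the sum of the absolute increments of $X$ on the grid of mesh $\delta_l$. The grids are nested, so
$$0\le V_0\le V_1\le\dots\le V_{K+1}\le\tfrac12.$$
We claim that
$$\Big|\int\varphi_l\dot Z_j\Big|\le\begin{cases}Q^{\,l-j},&l<j,\\ V_{l+1}-V_{j-1}+3/Q,&l\ge j.\end{cases} \tag{14}$$

The first case follows from (12). For the second, let $\tilde X$ be the piecewise linear interpolant of $X$ on the grid of mesh $\delta_{l+1}$, and let $\tilde Z=\Psi_{\delta_j/2}\tilde X$. Since $\|X-\tilde X\|_\infty\le\delta_{l+1}/2$, Lemma 1(c) and (12) give
$$\Big|\int\varphi_l\dot Z_j\Big|\le\int|\dot{\tilde Z}|+\frac2Q.$$

We now use the splitting of variation known from the theory of the play operator (see, e.g., [14]). By Lemma 1(a), $\dot{\tilde Z}$ equals either $\dot{\tilde X}$ or $0$. Hence
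$$\int|\dot{\tilde Z}|=V_{l+1}-\int|\dot{\tilde X}-\dot{\tilde Z}|.$$
On each cell of the grid of mesh $\delta_{j-1}$, the increments of $\tilde X$ and $X$ agree, while that of $\tilde Z$ has size at most $\delta_j$. So the last integral is at least $V_{j-1}-1/Q$. This proves (14).

For fixed $n=l-j\ge0$, each difference of consecutive terms of $(V_l)$ occurs at most $n+2$ times in $\sum_j(V_{j+n+1}-V_{j-1})$. That sum is therefore at most $(n+2)/2$. Consequently,
$$\sum_{j=1}^K2^{j-1}\Big|\int\psi\dot Z_j\Big|\le K\sum_{n\ge1}\Big(\frac2Q\Big)^n+\sum_{n\ge0}2^{-n}\Big(\frac{n+2}2+\frac{3K}Q\Big)\le3+\frac{10K}Q=\frac72. \tag{15}$$

**Step 3: restoring the leakage.** By Definition 1, the clipped response of a load to $\frac12+\gamma$ satisfies $z=\Psi_d(X-\alpha\int_0^{\,\cdot}z)$. Since $d\le1$, Lemma 1(c) gives $\|z-\Psi_dX\|_\infty\le2\alpha$.

The load's deviation in consumption is $v=\dot z+\alpha z$. By (12) and $|\psi|\le2$, a load of type $j$ satisfies
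$$\Big|\int\psi v-\int\psi\dot Z_j\Big|\le\frac{8\alpha}{\delta_K}+2\alpha\le\frac1{4N}.$$
A remaining load has $|z|\le\alpha$, and likewise $|\int\psi v|\le1/(4N)$.

With (15), the responses of all $N$ loads to any one signal satisfy $\sum_i|\int\psi v_i|\le15/4$. This bounds the contribution of any group following that signal. Hence $S_k\le15k/4$.

**Step 4: smoothing the price.** Replace $\pi$ by a continuous positive function within $1/(36N)$ in $L^1$. Every saving changes by at most $1/36$. For the new price, (13) gives $S^*\ge K/2-1/36>0$, and
$$S_k\le\frac{15k}4+\frac1{36}\le\frac{8k}K\Big(\frac K2-\frac1{36}\Big)\le\frac{8k}KS^*.\qquad∎$$

## 6. Implementable Solution with a Minimum Switching Period

It remains to connect (P) with the binary problem of [1]. The argument below is standard pulse-width rounding (compare [15]), arranged to preserve both the budget and the comfort constraints.

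**Proposition 1.** *Under the hypotheses of Theorem 1, suppose that every initial temperature is strictly inside its comfort range. For each sufficiently small $T_m$ with $T/T_m$ an integer, there is a feasible binary plan in which successive switch-ON times of each load are at least $T_m$ apart. Its cost tends to $J(u^*)$ as $T_m\to0$. If $\pi$ has bounded variation, its cost is $J(u^*)+O(T_m)$.*

*Proof.* The controls $r_i+\alpha_iz_i(0)$ hold every temperature constant. Mix these paths with $(\mathcal R_i[0])_i$ or $(\mathcal R_i[1])_i$ so as to meet the budget. The constant-temperature paths receive positive weight because $\tau_{\min}<\tau<\tau_{\max}$. This gives a feasible plan $\bar u$ with $|\bar z_i|\le d_i-\omega$ for some $\omega>0$.

For $T_m\le\omega/2$, put $\xi=2T_m/\omega$ and $u=(1-\xi)u^*+\xi\bar u$. This plan has $|z_i|\le d_i-2T_m$. Divide $[0,T]$ into cells of length $T_m$. In each cell, let $\tilde u_i$ be ON for the initial duration $\int_{\text{cell}}u_i$, and OFF afterwards.

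The function $D_i(t)=\int_0^t(\tilde u_i-u_i)$ vanishes at the cell ends and satisfies $|D_i|\le T_m$. So $\tilde u$ meets the budget, and by (2) it meets the comfort constraints. For any $\tilde\pi$ of bounded variation, integration by parts gives
$$0\le J(\tilde u)-J(u^*)\le N\big(\xi\|\pi\|_1+\|\pi-\tilde\pi\|_1+T_m\operatorname{Var}\tilde\pi\big).$$
Such functions $\tilde\pi$ are dense in $L^1$, and both cost claims follow. ∎

## 7. A Worked Example

Synchronization can fail with only two loads and one price step. Let $\alpha=1$, $r=\frac12$ and $T=\log16$. Let the price be $1$ before $t_0=\log4$ and $16$ afterwards.

Label the loads by $n=2,3$, with $d=\frac{n-1}{2(n+1)}$, and start both at their upper comfort boundaries. Load $n$ crosses its range in time $\log n$ in either direction. It holds the upper boundary with duty cycle $1/(n+1)$.

Take $\lambda=0$, $t_n=t_0-\log n$ and $c=e^{-t_n}$. The command $a_{0,c}$ is ON exactly on $(t_n,t_0)$. On this interval the forward and backward reflections coincide, both running from $U$ to $L$. By Lemma 3, every minimizer of $I_0$ does the same.

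The function $w_0$ decreases strictly on each price slot, so the argument for Theorem 1(iv) applies. Since $w_0>0$, the mirror image of Lemma 2(b) excludes a final ON arc. The minimizer is therefore
$$u(t)=\begin{cases}1,&t_0-\log n<t<t_0,\\ 0,&t_0<t<t_0+\log n,\\ 1/(n+1),&\text{otherwise.}\end{cases}$$
For the budget $\tau=\sum_{n=2,3}\big(\log n+\frac{\log(16/n^2)}{n+1}\big)$, this is the unique solution of (P).

The loads switch ON at the different times $\log2$ and $\log(4/3)$, while the price is constant. Between these times one load is cooling at full power and the other is holding its upper boundary. No common command produces this plan.

## 8. Concluding Remarks

Under A1–A3, the convexified planning problem has the explicit solution (8), in which each load needs only its own data, the forecasts, the price $\pi^*$ and the tie-breaking weight $\kappa$. For energy-neutral shifting from the setpoints, with duty cycles bounded away from $0$ and $1$, restricting the LSE to $k$ common signals retains a worst-case fraction of order $\min\{1,k/\log(N+1)\}$ of the saving.

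The prices that attain this order oscillate on many time scales. We have not determined the worst case for prices with few peaks, nor the best dependence on $\varepsilon$ in Theorem 2(i).
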